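\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}

\title{On posterior propriety for tame parametric models\\ under Jeffreys and other improper priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The existence of a posterior distribution under an improper prior is usually checked one model at a time. This article develops a general theory for tame (o-minimally definable) models, a class that contains most closed-form models in use. For an arbitrary prior, a polynomial growth condition is shown to be necessary and sufficient for propriety at some sample size, for almost all samples. The Jeffreys-rule prior satisfies this condition whenever the standardized score has uniform polynomial small-ball bounds, and the resulting sample size is sharp, apart from a case of equality. Finally, capping the Jeffreys prior by a trimmed empirical information gives a finite normalizing constant in every tame model with $d$ parameters, for almost all samples of size at least $2d$. In large samples, the cap is inactive near a regular true value.
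\end{abstract}

\section{Introduction} \label{SectionIntroduction}

Priors derived from formal rules are usually improper, so the existence of the posterior cannot be taken for granted. The Jeffreys rule has a remarkably good record in this respect, and \cite{bernardo2009} asked for an explanation. The record is not perfect. \cite{vs2013} showed that the Jeffreys-rule prior of \cite{fonseca2008} for Student-$t$ linear regression fails at every sample size: with $n$ observations and $p$ covariates, the degrees of freedom must satisfy $\nu(n-p)>p$, while the prior supports arbitrarily small $\nu$. Failures are also known for finite mixtures \citep{wasserman2000,grazian2018}, two-piece models \citep{rubio2014} and extreme value models \citep{northrop2016}. Positive results typically rely on special structure, such as group invariance \citep{berger1998,fs1999} or an exponential family \citep{ibrahim1991,harremoes2013,rao2023}, and \cite{northrop2016} point out the lack of a general theory. The available remedies are equally specific. The closest to the one proposed here is the data-dependent modification of the Jeffreys prior that \cite{wasserman2000} designed for mixtures.

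This article shows that the threshold of \cite{vs2013} is the extreme case of a law that holds for all tame models. Let $d$ be the number of parameters. First, every prior has a growth index $\gamma\in[0,\infty]$. For random samples from a Lebesgue density, propriety for almost all samples requires $n\ge\gamma$, and it holds if $n>\gamma+d-1$ (Theorem \ref{theoGrowth}). In Student-$t$ regression with known $\nu$, the second inequality is $\nu(n-p)>p$. Second, the Jeffreys prior has $\gamma\le d/\alpha$ whenever the standardized score falls in $[-\epsilon,\epsilon]$ with probability $O(\epsilon^\alpha)$ (Theorem \ref{theoJeffreys}). This gives an answer to Bernardo's question. The condition passes to submodels, so it covers every tame Gaussian mean and covariance structure at once. Third, a single invariant modification of the Jeffreys rule removes the divergence in all tame models, with no condition on tails, identifiability or boundedness of the likelihood (Theorem \ref{theoCapped}). In regular problems, its posterior differs from the locally normalized Jeffreys posterior by an exponentially small amount (Theorem \ref{theoAsymptotic}).

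Several tools are borrowed. Bounding volumes by counting preimages is standard in tame geometry \citep{yomdin2004}, and Lemma \ref{lemRare} is the random sampling argument of \cite{clarkson1989}. The Cauchy--Binet expansion was applied to Jeffreys priors by \cite{ibrahim1991}. Sums of determinants over $d$ observations also act as data-dependent priors in generalized fiducial inference \citep{hannig2016}, where they come from a data-generating equation. Small-ball conditions are familiar from learning theory \citep{mendelson2015}, and truncation of likelihood ratios from \cite{wong1995}.

Section \ref{SectionModel} defines the models and the priors. The results are stated and proved in Section \ref{SectionPropriety}, and their scope is discussed in Section \ref{SectionConclusion}.

\section{Bayesian tame parametric models} \label{SectionModel}

Let $Y_1,\ldots,Y_n$ be independent observations in $\R^m$. The density of $Y_i$ with respect to a $\sigma$-finite Borel measure $\mu_i$ is $f_i(y|\theta)$, where $\theta$ lies in an open set $\Theta\subset\R^d$. Under a $\sigma$-finite prior $\pi$, the normalizing constant of the posterior is
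\begin{equation} \label{eqMarginal}
f_Y(y)=\int_\Theta \prod_{i=1}^n f_i(y_i|\theta)\,\pi(d\theta).
\end{equation}
It vanishes only if the likelihood is zero $\pi$-almost everywhere, so propriety is essentially a question of finiteness. The phrase ``almost all samples'' refers to $\mu_1\times\cdots\times\mu_n$. Subscripts are dropped for identically distributed (i.i.d.) observations.

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^k$, called \emph{definable}, that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals. A function is definable if its graph is, and a family $\{A_b\}$ is definable if $\{(b,z):z\in A_b\}$ is. Any set described from definable ones by finitely many logical connectives and real quantifiers is again definable.

The model is called \emph{tame} if $\Theta$ and the functions $(y,\theta)\mapsto f_i(y|\theta)\in[0,\infty)$ are definable in a common o-minimal structure. Nothing more is required of the $\mu_i$, the prior or the Fisher information. One such structure contains the exponential function and the gamma function on $(0,\infty)$, and is closed under antiderivatives of continuous functions of one variable \citep{dries2000,speissegger1999}. Hence the normal, gamma, Weibull, Poisson, extreme value, skew-normal and Student-$t$ models are tame, the last with $\nu$ unknown. So are their finite mixtures and their regression versions with definable regression functions. Periodic functions of an unbounded parameter are excluded.

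The following facts will be used. For the first three see \citet[Chapters 3, 4 and 7]{dries1998}. The last is Theorem 1.1 in \cite{adhms2016}.
\begin{enumerate}
\item[(F1)] Definable sets are Borel, and those of positive Lebesgue measure have interior points. A definable function on an open set is $C^1$ outside a relatively closed null set. A definable function on an interval has finitely many \emph{breakpoints}, that is, points with no neighbourhood on which it is constant or strictly monotone.
\item[(F2)] The sets in a definable family have a uniformly bounded number of connected components.
\item[(F3)] If $G\subset\R^d\times\R^d$ is definable and $\{u:(\theta,u)\in G\}$ is finite for every $\theta$, then $\{\theta:(\theta,u)\in G\}$ is finite for almost every $u$. This follows from the fibre dimension formula.
\item[(F4)] A definable family indexed by $k$ real parameters cuts out at most $CN^k$ different subsets of any set of $N\ge1$ points, where $C$ depends only on the family.
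\end{enumerate}

Let $s_i(\theta)=\nabla_\theta\log f_i(Y_i|\theta)$ be the score, set to zero where $f_i$ vanishes or is not differentiable in $\theta$. The Jeffreys-rule prior has density
\begin{equation} \label{eqJeffreys}
\pi^J(\theta)=\det\Big(\sum_{i=1}^n \E_\theta[s_i(\theta)s_i(\theta)']\Big)^{1/2},
\end{equation}
taken as $\infty$ if the expectations are not finite. In the i.i.d.\ case, the score and information of one observation are denoted by $s(y,\theta)$ and $I(\theta)$. For $n\ge 2d$ and a constant $\kappa>1$, define
\begin{equation} \label{eqCapped}
w(\theta)=\min_{|T|=d}\ \det\Big(\sum_{i\notin T}s_i(\theta)s_i(\theta)'\Big)^{1/2},
\qquad
\pi^C(\theta)=\min\{\pi^J(\theta),\,\kappa\, w(\theta)\},
\end{equation}
where $T\subset\{1,\ldots,n\}$. The \emph{capped Jeffreys prior} $\pi^C$ equals $\pi^J$ unless the expected information exceeds what the sample displays after its $d$ most informative observations are deleted. It depends on the data. Like $\pi^J$, it is invariant under smooth reparameterizations and one-to-one transformations of each observation.

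Fix strictly positive probability densities $g_i$ with respect to $\mu_i$, with distributions $Q_i$, and put $r_i(\theta)=f_i(Y_i|\theta)/g_i(Y_i)$. The symbols $\Pr$ and $\E$ without subscript refer to independent $Y_i\sim Q_i$. Thus $\E[r_i(\theta)]=1$, and ``almost surely'' means ``for almost all samples''. Events asserting the existence of some parameter value are projections of Borel sets, and hence measurable after completion. The letters $c$ and $C$ denote positive constants that may change between lines.

In the i.i.d.\ case, write $r_\theta(y)=f(y|\theta)/g(y)$ and
\[
\Theta(\delta,t)=\{\theta\in\Theta: Q(r_\theta>t)>\delta\}.
\]
These are the parameter values that give a likelihood ratio above $t$ to more than a fraction $\delta$ of the sample space. The \emph{growth index} of $\pi$ is
\begin{equation} \label{eqIndex}
\gamma(\pi)=\inf\big\{a\ge0:\ \pi(\Theta(\delta,t))=O(t^{-a})\text{ as }t\downarrow0,\text{ for each }\delta>0\big\},
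\end{equation}
with $\inf\emptyset=\infty$. It does not depend on $g$. Indeed, for another choice $\tilde g$ there are $c,\tilde\delta>0$ such that $Q(g<c\tilde g)\le\delta/2$ and such that $Q(A)>\delta/2$ implies $\tilde Q(A)>\tilde\delta$. Then $\Theta(\delta,t)\subset\tilde\Theta(\tilde\delta,ct)$ for all $t$.

\section{Posterior propriety} \label{SectionPropriety}

\subsection{Arbitrary priors}

The divergence found by \cite{vs2013} occurs where $p$ observations are fitted exactly. The first two lemmas limit the number of observations that any tame model can single out in this way.

\begin{lemma} \label{lemRare}
Let $\{A_b\}$ be a definable family indexed by $k$ real parameters. There is a constant $C$, depending only on the family, such that for independent $Z_0,\ldots,Z_k$ with arbitrary distributions $P_0,\ldots,P_k$ and every $\delta\in(0,1]$,
\[
\Pr\big(\text{there is $b$ such that }Z_i\in A_b\text{ and }P_i(A_b)\le\delta\text{ for }i=0,\ldots,k\big)\le C\delta.
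\]
\end{lemma}

\begin{proof}
Denote the probability by $x$. Draw $N=\lfloor1/\delta\rfloor$ independent copies of each $Z_i$. There are $N^{k+1}$ ways to choose one copy of each. Call a choice isolated if some $A_b$ contains the chosen copies and none of the others. By (F4), at most $CN^k$ choices are isolated. Given that a choice lies in the event of the lemma, fix a corresponding $b$. All other copies avoid $A_b$ with probability at least $(1-1/N)^{(k+1)(N-1)}\ge e^{-(k+1)}$. Taking expectations, $N^{k+1}e^{-(k+1)}x\le CN^k$. The result follows since $N\ge1/(2\delta)$.
\end{proof}

\begin{lemma} \label{lemBoundary}
Consider a tame i.i.d.\ model on $(0,1)^m$, with $\mu=Q$ equal to Lebesgue measure. For $\eta>0$, let $E_\eta$ be the set of $(y_1,\ldots,y_d)$ for which there are $\theta\in\Theta$ and $t\in(0,\eta]$ with $Q(r_\theta>t)\le\eta$ and $\min_i r_\theta(y_i)>t$. Then $Q^d(E_\eta)\downarrow0$ as $\eta\downarrow0$.
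\end{lemma}

\begin{proof}
Let $\Lambda_\eta$ be the definable set of $\theta$ for which $\{r_\theta>\eta\}$ contains no cube of volume greater than $\eta$. Every $\theta$ that occurs in the definition of $E_\eta$ belongs to $\Lambda_\eta$. Both $E_\eta$ and $\Lambda_\eta$ decrease as $\eta\downarrow0$. Moreover $\bigcap_\eta\Lambda_\eta=\emptyset$, because $\{r_\theta>1/2\}$ has positive measure and therefore contains a cube.

Fix $\rho\in(0,1)$ and let $\eta<\rho^m$. Put $F_m=r_\theta$ and, for $l=m,\ldots,1$ and $z\in(0,1)^{l-1}$,
\[
F_{l-1}(z)=\sup_J\,\inf_{u\in J}F_l(z,u),
\]
where $J$ ranges over the open subintervals of $(0,1)$ of length $\rho$. These functions are finite, since a fixed finite grid meets every $J$, and they are definable jointly in $(z,\theta,\rho)$. Let $B_l(\theta,\rho,z)$ be the finite set formed by $0$, $1$ and the breakpoints of $F_l(z,\cdot)$. These sets form a definable family.

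Take $(y_1,\ldots,y_d)\in E_\eta$, with corresponding $\theta$ and $t$. By Fubini's theorem, $F_0>t$ would imply $Q(r_\theta>t)\ge\rho^m>\eta$. Hence $F_0\le t<F_m(y_i)$. For each $i$ there is therefore an $l_i$ such that
\[
F_{l_i-1}(z_i)\le t<F_{l_i}(z_i,u_i),
\]
where $(z_i,u_i)$ are the first $l_i$ coordinates of $y_i$. If $\rho\le u_i\le1-\rho$, then $F_{l_i}(z_i,\cdot)$ takes values below $F_{l_i}(z_i,u_i)$ on both $(u_i-\rho,u_i)$ and $(u_i,u_i+\rho)$. It is then not monotone on $(u_i-\rho,u_i+\rho)$, so it has a breakpoint there. In every case, $u_i$ is within $\rho$ of $B_{l_i}(\theta,\rho,z_i)$.

Now fix one of the $m^d$ possible vectors $(l_1,\ldots,l_d)$, and all coordinates of the $y_i$ other than $u=(u_1,\ldots,u_d)$. It has been shown that $u$ lies in $H_\eta+[-\rho,\rho]^d$, where
\[
H_\eta=\bigcup_{\theta\in\Lambda_\eta}\ \prod_{i=1}^d B_{l_i}(\theta,\rho,z_i)\subset[0,1]^d.
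\]
By (F3), almost every $u$ belongs to this product for only finitely many $\theta\in\Theta$. Since $\Lambda_\eta\downarrow\emptyset$, it follows that $\vol(H_\eta)\to0$ as $\eta\downarrow0$.

Thicken $H_\eta$ by $[-\rho,\rho]$ one coordinate at a time. By (F2), the sections of all the intermediate sets by coordinate lines have a number of components bounded uniformly in $\eta$, $\rho$ and the $z_i$. Each step adds length at most $2\rho$ per component. Thus
\[
\vol(H_\eta+[-\rho,\rho]^d)\le\vol(H_\eta)+C\rho,
\]
with $C$ depending only on the model. Integrating over the fixed coordinates and using dominated convergence, $\lim_{\eta\downarrow0}Q^d(E_\eta)\le m^dC\rho$. Finally, let $\rho\downarrow0$.
\end{proof}

\begin{theorem} \label{theoGrowth}
Consider $n$ i.i.d.\ observations from a tame model with $d$ parameters, and any $\sigma$-finite prior $\pi$.
\begin{enumerate}
\item[(i)] If $n<\gamma(\pi)$, then $f_Y(y)=\infty$ on a set of samples of positive measure.
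\item[(ii)] If $n>\gamma(\pi)+d+1$, then $f_Y(y)<\infty$ for almost all samples. If $\mu$ is Lebesgue measure, $n>\gamma(\pi)+d-1$ suffices.
\end{enumerate}
In particular, $f_Y$ is finite almost everywhere for some sample size if and only if $\gamma(\pi)<\infty$.
\end{theorem}

\begin{proof}
(i) By (\ref{eqIndex}) and $\sigma$-finiteness, there are $\delta>0$, numbers $t_j\downarrow0$ and sets $A_j\subset\Theta(\delta,t_j)$ with $0<\pi(A_j)<\infty$ and $t_j^n\pi(A_j)\to\infty$. The random variable
\[
U_j=\pi\{\theta\in A_j:\min_i r_i(\theta)>t_j\}/\pi(A_j)
\]
lies in $[0,1]$ and has mean at least $\delta^n$. Hence $\Pr(U_j\ge\delta^n/2)\ge\delta^n/2$. With probability at least $\delta^n/2$, this event occurs for infinitely many $j$. In that case
\[
\int\prod_i r_i\,d\pi\ge\sup_j\, t_j^n\pi(A_j)U_j=\infty.
\]

(ii) Let $q=d-1$ in the Lebesgue case and $q=d+1$ otherwise. Almost surely, there is a $\delta\in\{1/2,1/4,\ldots\}$ such that
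\begin{equation} \label{eqFew}
\#\{i:r_i(\theta)>t\}\le q\qquad\text{for all }t\in(0,\delta]\text{ and }\theta\notin\Theta(\delta,t).
\end{equation}
For $q=d+1$, apply Lemma \ref{lemRare} to each set of $d+2$ observations, with $b=(\theta,t)$, $A_b=\{(y,z):f(y|\theta)>tz\}$ and $Z_i=(Y_i,g(Y_i))$. In the Lebesgue case, first map each coordinate onto $(0,1)$ by a semialgebraic $C^1$ diffeomorphism and take $g=1$. This preserves tameness, propriety and $\gamma(\pi)$. Then apply Lemma \ref{lemBoundary} to each set of $d$ observations.

Fix $\delta$, and put $t_j=2^{-j}\delta$ and $\Theta_j=\Theta(\delta,t_j)$ for $j\ge0$. These sets increase with $j$. Suppose that (\ref{eqFew}) holds. Since $n>q$, the likelihood vanishes outside $\bigcup_j\Theta_j$. On $\Theta_{j+1}\setminus\Theta_j$, at least $n-q$ of the ratios are at most $t_j$. Therefore
\[
\int_\Theta\prod_{i=1}^n r_i\,d\pi\le\int_{\Theta_0}\prod_{i=1}^n r_i\,d\pi+\sum_{j\ge0}t_j^{\,n-q}\sum_{|T|=q}\int_{\Theta_{j+1}}\prod_{i\in T}r_i\,d\pi.
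\]
The unconditional expectation of the right-hand side is
\[
\pi(\Theta_0)+\binom nq\sum_{j\ge0}t_j^{\,n-q}\,\pi(\Theta_{j+1}),
\]
which is finite because $n-q>\gamma(\pi)$. The right-hand side is thus almost surely finite, simultaneously for the countably many values of $\delta$.
\end{proof}

The constant $d-1$ is attained by Student-$t$ regression. Let $\nu$ be known and $Y_i=(x_i,v_i)$, where
\begin{equation} \label{eqStudent}
v_i=x_i'\beta+\sigma e_i,
\end{equation}
$x_i$ is standard normal in $\R^p$, and $e_i$ is an independent Student-$t$ error. Here $d=p+1$ and $\pi^J(\beta,\sigma)\propto\sigma^{-p-1}$. Take $Q$ standard normal on $\R^{p+1}$. Any set of $Q$-measure above $\delta$ contains a point with $|v|\le C$ and $|v-x'\beta|\ge c(1+|\beta|)$, where the constants depend on $\delta$. Hence $\sigma^\nu(1+|\beta|)^{-1-\nu}>ct$ on $\Theta(\delta,t)$, and
\[
\pi^J(\Theta(\delta,t))\le C\int_{(ct)^{1/\nu}}^\infty(\sigma^\nu/t)^{p/(1+\nu)}\sigma^{-p-1}\,d\sigma=O(t^{-p/\nu}).
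\]
Theorem \ref{theoGrowth} now gives propriety when $\nu(n-p)>p$, which is exactly the necessary condition of \cite{vs2013}.

Their condition can be recovered from the following bound, which is needed again below. For almost every sample and $0\le k\le\min(n,p)$,
\begin{equation} \label{eqFit}
\int_{\R^k}\prod_{i=1}^nf(y_i|\beta,\sigma)\,d\beta_1\cdots d\beta_k\ge c\,\sigma^{\nu(n-k)}
\end{equation}
whenever $\sigma\le1$ and $|\beta_j|\le1$ for $j>k$. Indeed, the region where the first $k$ residuals lie in $[-\sigma,\sigma]$ is uniformly bounded and has volume $c\sigma^k$. On it, $k$ factors are at least $c/\sigma$ and the others are at least $c\sigma^\nu$. Taking $k=p$ shows that $f_Y(y)=\infty$ if $0\le\nu(n-p)\le p$.

\subsection{The Jeffreys-rule prior}

The special behaviour of the Jeffreys prior comes from the fact that a determinant of scores is a Jacobian. For a set $S$ of $d$ indices, let $\Delta_S(\theta)=|\det(s_i(\theta):i\in S)|$.

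\begin{lemma} \label{lemArea}
For a tame model there is a constant $D$ such that, for every sample, every $S$ and every Borel function $\psi:[0,\infty)\to[0,\infty)$,
\[
\int_\Theta\Delta_S(\theta)\prod_{i\in S}\psi(r_i(\theta))\,d\theta\le D\Big(\int_0^\infty\psi(r)\,\frac{dr}{r}\Big)^d.
\]
\end{lemma}

\begin{proof}
Let $V$ be the open set of points near which the functions $f_i(y_i|\cdot)$, $i\in S$, are positive and $C^1$, and at which $\Delta_S>0$. By (F1), $\Delta_S=0$ almost everywhere outside $V$. On $V$, the map $\theta\mapsto(\log r_i(\theta))_{i\in S}$ is a local diffeomorphism with absolute Jacobian $\Delta_S$. Each preimage in $V$ of a given value is thus an isolated point of one set $\{\theta\in\Theta:f_i(y_i|\theta)=c_i,\ i\in S\}$. By (F2), the number of these points is at most a constant $D$ that does not depend on the $y_i$ or $c_i$. The change of variables formula with multiplicities gives the result.
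\end{proof}

\begin{theorem} \label{theoJeffreys}
Consider a tame i.i.d.\ model with $I(\theta)$ finite for all $\theta$. Assume that there are $\alpha,C_0>0$ such that
\begin{equation} \label{eqSmallBall}
{\Pr}_\theta\big(|v's(Y_1,\theta)|\le\epsilon\big)\le C_0\,\epsilon^\alpha
\end{equation}
for all $\epsilon>0$, $\theta\in\Theta$ and $v\in\R^d$ with $v'I(\theta)v=1$. Then $\gamma(\pi^J)\le d/\alpha$. Consequently, under the Jeffreys-rule prior, $f_Y(y)<\infty$ for almost all samples if $\alpha(n-d-1)>d$. For Lebesgue densities it suffices that
\begin{equation} \label{eqThreshold}
\alpha(n-d+1)>d.
\end{equation}
Conversely, for every $d\ge1$ and $\alpha\in(0,1)$ there is a tame model with Lebesgue densities that satisfies (\ref{eqSmallBall}) and has $f_Y(y)=\infty$ for almost all samples whenever $0\le\alpha(n-d+1)<d$.
\end{theorem}

\begin{proof}
Let $\delta,t\in(0,1)$ and take $\theta\in\Theta(\delta,t)$ with $I(\theta)$ nonsingular. By Markov's inequality, $A_\theta=\{y:t<r_\theta(y)\le2/\delta\}$ has $Q(A_\theta)\ge\delta/2$. Put $\tilde s(y)=I(\theta)^{-1/2}s(y,\theta)$ and $\epsilon=\{\delta t/(4C_0)\}^{1/\alpha}$. Since $g\le f(\cdot|\theta)/t$ on $A_\theta$, condition (\ref{eqSmallBall}) gives, for every unit vector $u$,
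\[
Q\big(A_\theta\cap\{|u'\tilde s|\le\epsilon\}\big)\le C_0\epsilon^\alpha/t=\delta/4.
\]
Hence $\int_{A_\theta}\mathrm{dist}(\tilde s,L)\,dQ\ge\epsilon\delta/4$ for every proper linear subspace $L$ of $\R^d$. The absolute determinant of $d$ vectors is the product of the distances from each vector to the span of its predecessors. Integrating over $Y_d,\ldots,Y_1$ in turn, with $S=\{1,\ldots,d\}$, gives
\[
\E\Big[\Delta_S(\theta)\prod_{i\in S}\ind\{t<r_i(\theta)\le2/\delta\}\Big]\ge(\epsilon\delta/4)^d\det I(\theta)^{1/2}.
\]
This also holds, trivially, when $I(\theta)$ is singular. Integrate over $\Theta(\delta,t)$ and apply Tonelli's theorem and Lemma \ref{lemArea} to obtain
\[
\int_{\Theta(\delta,t)}\det I(\theta)^{1/2}\,d\theta\le D\Big(\frac4\delta\log\frac2{\delta t}\Big)^d\Big(\frac{4C_0}{\delta t}\Big)^{d/\alpha}.
\]
Thus $\gamma(\pi^J)\le d/\alpha$, and Theorem \ref{theoGrowth} applies.

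For the converse, write a Student-$t$ error as $\sqrt\nu\tan\phi$. The angle $\phi\in(-\pi/2,\pi/2)$ has density proportional to $(\cos\phi)^{\nu-1}$. A set of angles of length $\ell$ therefore has probability at most $C\ell^{\min(\nu,1)}$. If the location moves at rate $b\sigma$ and $\log\sigma$ at rate $\tau$, the score is
\begin{equation} \label{eqAngle}
b\,\frac{\nu+1}{2\sqrt\nu}\sin2\phi+\tau\Big(\frac{\nu-1}2-\frac{\nu+1}2\cos2\phi\Big)=R\{\cos(2\phi-\phi_0)+\lambda\},
\end{equation}
where $R$ is comparable to $(b^2+\tau^2)^{1/2}$ and $|\lambda|\le|\nu-1|/(\nu+1)<1$. Because $|\lambda|$ is bounded away from $1$, (\ref{eqAngle}) lies in $[-\epsilon,\epsilon]$ on a set of angles of length at most $C\epsilon/R$.

Take $\nu=\alpha<1$ in model (\ref{eqStudent}). A score of unit variance has the form (\ref{eqAngle}) with $b=a\xi$, where $\xi$ is standard normal and independent of $\phi$, and $a^2+\tau^2\ge c$. Then $R\ge c\min(1,|\xi|)$. The probability in (\ref{eqSmallBall}) is at most $C\epsilon^\nu$ times the mean of $\min(1,|\xi|)^{-\nu}$, which is finite. Hence (\ref{eqSmallBall}) holds. It also holds in every smooth submodel, whose directional scores are directional scores of the full model.

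Choose the submodel with $p=d$, $\beta\in\R^{d-1}\times(0,1)$ and $\sigma=\exp(-1/\beta_d)$. Location and scale scores are orthogonal, so its information matrix is at least $c\sigma^{-2}$ times the identity, and $\pi^J\ge c\sigma^{-d}$. By (\ref{eqFit}) with $k=d-1$,
\[
f_Y(y)\ge c\int_0^1\exp\Big\{\frac{d-\alpha(n-d+1)}{\beta_d}\Big\}\,d\beta_d,
\]
which is infinite when $\alpha(n-d+1)<d$.
\end{proof}

Since (\ref{eqSmallBall}) passes to submodels, it settles large classes of models without any calculation of the prior.

\begin{corollary} \label{corModels}
Let the functions of $\theta$ below be $C^1$ and definable in an o-minimal structure containing the exponential function. Under the Jeffreys-rule prior, $f_Y(y)<\infty$ for almost all i.i.d.\ samples in each of the following cases.
\begin{enumerate}
\item[(i)] $Y_i$ is normal in $\R^m$ with mean $M(\theta)$ and positive definite covariance $\Sigma(\theta)$, and $n\ge3d$.
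\item[(ii)] $Y_i$ has $m$ independent Student-$t$ coordinates with known $\nu$, locations $M_j(\theta)$ and scales $\sigma_j(\theta)>0$, and $n>d-1+2d/\min(\nu,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), a standardized score is a polynomial of degree at most two in a normal vector, with second moment one. Any such polynomial lies in $[-\epsilon,\epsilon]$ with probability at most $C\epsilon^{1/2}$, for an absolute constant $C$ \citep[Theorem 8]{carbery2001}. Thus $\alpha=1/2$.

In (ii), a standardized score is a sum of $m$ independent terms of the form (\ref{eqAngle}), one of which has $R\ge c/\sqrt m$. Given the other terms, the sum lies in $[-\epsilon,\epsilon]$ on a set of angles of length at most $C(\epsilon/R)^{1/2}$. Thus $\alpha=\min(\nu,1)/2$. In both cases (\ref{eqThreshold}) gives the result.
\end{proof}

The sample sizes do not depend on $m$. Case (i) includes Gaussian factor, structural equation and graphical models. Case (ii) includes nonlinear heteroscedastic Student-$t$ regression with $n$ replications of a fixed design.

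\subsection{The capped Jeffreys prior}

Some condition such as (\ref{eqSmallBall}) is unavoidable, even for other invariant rules. Suppose that a rule assigns a nonzero $\sigma$-finite measure to each model and, like (\ref{eqJeffreys}), commutes exactly with transformations of the parameter and of the data. For a location-scale model, it must give a multiple of the left Haar measure $\sigma^{-2}d\beta\,d\sigma$. (The right Haar measure is invariant only up to a factor.) Take the tame error density proportional to $(1+z^2)^{-1/2}\{\log(e+z^2)\}^{-2}$. Restricting to $|\beta-y_1|\le\sigma\le1/2$ gives
\[
f_Y(y)\ge c\int_0^{1/2}\sigma^{-2}|\log\sigma|^{-2(n-1)}\,d\sigma=\infty
\]
for every $n$ and every sample. The dependence on the data in (\ref{eqCapped}) removes this obstruction.

\begin{theorem} \label{theoCapped}
Consider any tame model with $d$ parameters and $n\ge2d$ independent observations, not necessarily identically distributed. For almost all samples,
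\[
\int_\Theta w(\theta)\prod_{i=1}^nf_i(y_i|\theta)\,d\theta<\infty.
\]
Hence $f_Y(y)<\infty$ under the capped Jeffreys prior. Under the Jeffreys-rule prior itself, the set $\{\theta:\pi^J(\theta)\le\kappa w(\theta)\}$ contributes a finite amount to (\ref{eqMarginal}) for every $\kappa$.
\end{theorem}

\begin{proof}
For $K\ge1$, let $\Omega_K$ be the event that, for every $\theta$, at most $d$ of the ratios $r_i(\theta)$ exceed $K$. Each ratio exceeds $K$ with probability at most $1/K$. Apply Lemma \ref{lemRare} to each set of $d+1$ observations, with $A_\theta=\{(i,y,z):f_i(y|\theta)>z\}$ and $Z_i=(i,Y_i,Kg_i(Y_i))$. This gives
\begin{equation} \label{eqOmega}
\Pr(\Omega_K^c)\le Cn^{d+1}/K.
\end{equation}
For every $T$ of size $d$, the Cauchy--Binet formula shows that
\[
w\le\Big(\sum_{S\cap T=\emptyset}\Delta_S^2\Big)^{1/2}\le\sum_{S\cap T=\emptyset}\Delta_S.
\]
On $\Omega_K$, choose for each $\theta$ a set $T$ that contains all the indices with $r_i(\theta)>K$. Then
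\begin{equation} \label{eqSplit}
w\prod_{i=1}^nr_i\le\sum_{S,T}W_{S,T}\prod_{i\notin S\cup T}\min(r_i,K),
\qquad
W_{S,T}=\Delta_S\prod_{i\in S}r_i\ind\{r_i\le K\}\prod_{i\in T}r_i,
\end{equation}
where the sum runs over disjoint sets $S$ and $T$ of size $d$. In $W_{S,T}$, the last product is independent of the other factors and has mean at most one. Lemma \ref{lemArea} with $\psi(r)=r\ind\{r\le K\}$ therefore gives
\begin{equation} \label{eqW}
\E\Big[\sum_{S,T}\int_\Theta W_{S,T}(\theta)\,d\theta\Big]\le n^{2d}DK^d.
\end{equation}
The remaining product in (\ref{eqSplit}) is at most $K^{n-2d}$. Hence the integral in the theorem is finite almost surely on $\Omega_K$. Let $K\to\infty$ and use (\ref{eqOmega}).
\end{proof}

Consider the model of \cite{vs2013}, with fixed covariates and $\nu\in(0,\infty)$ unknown, so that $d=p+2$. If any $p$ covariate vectors are linearly independent and $n\ge2p+4$, the capped posterior is proper for almost all samples. Only positivity remains to be checked. Fix $\theta$ and $S$. Nonzero residuals for $p$ members of $S$ make their $\beta$-scores linearly independent. A nonzero vector orthogonal to these $p$ full scores must have a nonzero $(\sigma,\nu)$ component. The score of any observation in that direction then has positive variance, by the block form of the information matrix. The last two responses can thus be chosen in turn so that $\Delta_S(\theta)>0$. The determinant is analytic in the responses, so $w(\theta)>0$ for almost all samples, and $w$ is continuous.

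This example also shows how the cap acts. Let $\sigma\to0$ with $\nu$ fixed and $\beta$ within $O(\sigma)$ of an exact fit to $p$ observations. In the coordinates $(\beta,\log\sigma,\nu)$, the density $\pi^J$ is of order $\sigma^{-p}$. Deleting the fitted observations gives $w=O(|\log\sigma|)$.

In general, no fewer than $d$ observations can be deleted in (\ref{eqCapped}). Take a linear regression with $d$ coefficients, known scale, covariates in general position and error density proportional to $|z|^{-a}e^{-|z|}$, where $1-1/d<a<1$. Each score is $\pm(1+a/|z_i|)x_i$, where $z_i$ is the residual. Let $z=(z_1,\ldots,z_d)$. If only $d-1$ observations were deleted, $w$ would be at least $c/|z|$ almost everywhere. The integrand would then be at least $c|z|^{-ad-1}$ near $z=0$, and this is not integrable.

The last result shows that the cap leaves the Jeffreys prior unchanged in the region where the posterior concentrates. Write $h(\theta)^2=\int\{f(y|\theta)^{1/2}-f(y|\theta_0)^{1/2}\}^2\,d\mu(y)$, and let $\Pi^C_n$ denote the capped posterior.

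\begin{theorem} \label{theoAsymptotic}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ from $f(\cdot|\theta_0)$ in a tame model. Assume that $I(\theta)$ is finite near $\theta_0$, and continuous and nonsingular at $\theta_0$. Assume also that, as $\theta\to\theta_0$, $s(Y_1,\theta)\to s(Y_1,\theta_0)$ almost surely and $\int|f(y|\theta)-f(y|\theta_0)|\,d\mu(y)=O(|\theta-\theta_0|)$. Then there are a fixed neighbourhood $U$ of $\theta_0$ and a constant $C$ such that, almost surely for all large $n$, $\pi^C=\pi^J$ on $U$, the capped posterior is proper, and
\[
\Pi^C_n\{\theta:h(\theta)\ge\delta\}\le\exp\{-n\delta^2+Cn^{1/2}(\log n)^{3/2}\}\qquad\text{for all }\delta>0.
\]
\end{theorem}

\begin{proof}
In this proof take $g=f(\cdot|\theta_0)$, which is almost surely positive at the observations. Then $\E[r_i(\theta)]\le1$, and (\ref{eqOmega})--(\ref{eqW}) hold with constants independent of $n$. The word ``eventually'' means almost surely for all large $n$. After a linear reparameterization, $I(\theta_0)$ is the identity matrix.

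Choose $\eta\in(0,1/3)$ with $\kappa(1-3\eta)^d>1$. Let $G_k$ be the set of $y$ such that $|s(y,\theta_0)|\le k$, and $|s(y,\theta)-s(y,\theta_0)|\le\eta$ whenever $|\theta-\theta_0|<1/k$. These sets increase to a set of probability one. Fix $k$ so that all eigenvalues of $\E[s_1(\theta_0)s_1(\theta_0)'\ind\{Y_1\in G_k\}]$ are at least $(1-\eta)^2$. By the law of large numbers, eventually
\[
\sum_{i\notin T,\ Y_i\in G_k}\{v's_i(\theta_0)\}^2\ge(1-2\eta)^2n
\]
for all unit vectors $v$ and all $T$ of size $d$, since deleting $T$ costs at most $dk^2$. Minkowski's inequality then gives $w(\theta)\ge(1-3\eta)^dn^{d/2}$ for $|\theta-\theta_0|<1/k$. Let $U$ be a smaller ball around $\theta_0$ on which $1/2\le\det I(\theta)^{1/2}\le\kappa(1-3\eta)^d$. Eventually $\pi^C=\pi^J$ on $U$.

Next, let $Z_n$ be the average of $\prod_ir_i(\theta)$ over the ball of radius $n^{-3}$ around $\theta_0$. Total variation distance is subadditive over products, so $\E|Z_n-1|=O(n^{-2})$. By the Borel--Cantelli lemma, $Z_n\ge1/2$ eventually. Hence, eventually,
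\begin{equation} \label{eqDenominator}
\int_\Theta\pi^C\prod_{i=1}^nr_i\,d\theta\ge cn^{-3d}.
\end{equation}

Put $K=n^{d+3}$. By (\ref{eqOmega}), (\ref{eqW}) and the Borel--Cantelli lemma, eventually $\Omega_K$ occurs and
\begin{equation} \label{eqWbound}
\sum_{S,T}\int_\Theta W_{S,T}\,d\theta\le n^{2d+2}DK^d.
\end{equation}
Let $u_\theta$ be $\log r_\theta$ clipped to the interval $[-\log K,\log K]$, so that
\[
u_\theta=-\log K+\int_{-\log K}^{\log K}\ind\{r_\theta>e^x\}\,dx.
\]
The inequalities $u\le2(e^{u/2}-1)$ and $e^{u_\theta/2}\le r_\theta^{1/2}+K^{-1/2}$ give $\E[u_\theta(Y_1)]\le-h(\theta)^2+2K^{-1/2}$.

By (F4), applied to the points $(y,g(y))$, the sets $\{r_\theta>t\}$ cut out at most $Cn^{d+1}$ subsets of any $n$ points. The Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{devroye1996} bounds by $Cn^{d+1}e^{-n\epsilon^2/32}$ the probability that the empirical frequency of one of these sets differs from its probability by more than $\epsilon$. Eventually, all these differences are thus at most $C(\log n/n)^{1/2}$. Uniformly in $\theta$, $S$ and $T$, it follows that
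\[
\prod_{i\notin S\cup T}\min(r_i(\theta),K)\le K^{2d}\exp\Big\{\sum_{i=1}^nu_\theta(Y_i)\Big\}\le\exp\{-nh(\theta)^2+Cn^{1/2}(\log n)^{3/2}\}.
\]
Insert this in (\ref{eqSplit}) and use $\pi^C\le\kappa w$, (\ref{eqWbound}) and (\ref{eqDenominator}). The powers of $n$ are absorbed by increasing $C$.
\end{proof}

Suppose in addition that $h$ is bounded away from zero outside $U$. Then the total variation distance between $\Pi^C_n$ and the posterior under the Jeffreys prior restricted to $U$ is eventually at most $e^{-cn}$. Expansions of posterior probabilities in powers of $n^{-1/2}$ therefore agree to all orders, although the unrestricted Jeffreys posterior may not exist for any $n$.

\section{Concluding remarks} \label{SectionConclusion}

For tame models, posterior propriety rests on two facts. A model with $d$ parameters can single out only about $d$ observations in general position, and a determinant of $d$ scores is the Jacobian of a map of bounded multiplicity. The first fact reduces propriety under any prior to polynomial growth. The second accounts for the success of the Jeffreys rule. For almost all samples, its posterior can diverge only through parameter values at which the expected information is arbitrarily large compared with the trimmed information in the sample. The exact fits behind the result of \cite{vs2013} are values of this kind.

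Some limitations should be noted. The results concern almost all samples. The exceptional set can matter when continuous data are rounded, as \cite{fs1999} showed for Student-$t$ regression. Condition (\ref{eqSmallBall}) is sufficient but not necessary: it fails for the Poisson model, whose Jeffreys posterior is always proper. The case of equality in (\ref{eqThreshold}) is left open. The capped prior depends on the data, so it is not compatible with sequential updating, and its direct evaluation involves $\binom nd$ determinants. For Student-$t$ linear regression, the independence Jeffreys prior of \cite{fonseca2008} remains the simpler remedy. The capped prior is intended for models in which no such alternative is known.

\begin{thebibliography}{99}
\small

\bibitem[Aschenbrenner et~al.(2016)]{adhms2016}
Aschenbrenner, M., A.~Dolich, D.~Haskell, D.~Macpherson and S.~Starchenko (2016). Vapnik--Chervonenkis density in some theories without the independence property, I. \emph{Transactions of the American Mathematical Society} 368, 5889--5949.

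\bibitem[Berger et~al.(1998)]{berger1998}
Berger, J.O., L.R.~Pericchi and J.A.~Varshavsky (1998). Bayes factors and marginal distributions in invariant situations. \emph{Sankhy\=a A} 60, 307--321.

\bibitem[Bernardo(2009)]{bernardo2009}
Bernardo, J.M. (2009). Comment on ``Harold Jeffreys's Theory of Probability revisited''. \emph{Statistical Science} 24, 173--175.

\bibitem[Carbery and Wright(2001)]{carbery2001}
Carbery, A. and J.~Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters} 8, 233--248.

\bibitem[Clarkson and Shor(1989)]{clarkson1989}
Clarkson, K.L. and P.W.~Shor (1989). Applications of random sampling in computational geometry, II. \emph{Discrete and Computational Geometry} 4, 387--421.

\bibitem[Devroye et~al.(1996)]{devroye1996}
Devroye, L., L.~Gy\"orfi and G.~Lugosi (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

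\bibitem[Fern\'andez and Steel(1999)]{fs1999}
Fern\'andez, C. and M.F.J.~Steel (1999). Multivariate Student-$t$ regression models: pitfalls and inference. \emph{Biometrika} 86, 153--167.

\bibitem[Fonseca et~al.(2008)]{fonseca2008}
Fonseca, T.C.O., M.A.R.~Ferreira and H.S.~Migon (2008). Objective Bayesian analysis for the Student-$t$ regression model. \emph{Biometrika} 95, 325--333.

\bibitem[Grazian and Robert(2018)]{grazian2018}
Grazian, C. and C.P.~Robert (2018). Jeffreys priors for mixture estimation: properties and alternatives. \emph{Computational Statistics and Data Analysis} 121, 149--163.

\bibitem[Hannig et~al.(2016)]{hannig2016}
Hannig, J., H.~Iyer, R.C.S.~Lai and T.C.M.~Lee (2016). Generalized fiducial inference: a review and new results. \emph{Journal of the American Statistical Association} 111, 1346--1361.

\bibitem[Harremo\"es(2013)]{harremoes2013}
Harremo\"es, P. (2013). Extendable MDL. arXiv:1301.6465.

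\bibitem[Ibrahim and Laud(1991)]{ibrahim1991}
Ibrahim, J.G. and P.W.~Laud (1991). On Bayesian analysis of generalized linear models using Jeffreys's prior. \emph{Journal of the American Statistical Association} 86, 981--986.

\bibitem[Mendelson(2015)]{mendelson2015}
Mendelson, S. (2015). Learning without concentration. \emph{Journal of the ACM} 62, article 21.

\bibitem[Northrop and Attalides(2016)]{northrop2016}
Northrop, P.J. and N.~Attalides (2016). Posterior propriety in Bayesian extreme value analyses using reference priors. \emph{Statistica Sinica} 26, 721--743.

\bibitem[Rao and Roy(2023)]{rao2023}
Rao, Y. and V.~Roy (2023). Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665.

\bibitem[Rubio and Steel(2014)]{rubio2014}
Rubio, F.J. and M.F.J.~Steel (2014). Inference in two-piece location-scale models with Jeffreys priors. \emph{Bayesian Analysis} 9, 1--22.

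\bibitem[Speissegger(1999)]{speissegger1999}
Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{Journal f\"ur die reine und angewandte Mathematik} 508, 189--211.

\bibitem[Vallejos and Steel(2013)]{vs2013}
Vallejos, C.A. and M.F.J.~Steel (2013). On posterior propriety for the Student-$t$ linear regression model under Jeffreys priors. arXiv:1311.1454.

\bibitem[van den Dries(1998)]{dries1998}
van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[van den Dries and Speissegger(2000)]{dries2000}
van den Dries, L. and P.~Speissegger (2000). The field of reals with multisummable series and the exponential function. \emph{Proceedings of the London Mathematical Society} 81, 513--565.

\bibitem[Wasserman(2000)]{wasserman2000}
Wasserman, L. (2000). Asymptotic inference for mixture models using data-dependent priors. \emph{Journal of the Royal Statistical Society B} 62, 159--180.

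\bibitem[Wong and Shen(1995)]{wong1995}
Wong, W.H. and X.~Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics} 23, 339--362.

\bibitem[Yomdin and Comte(2004)]{yomdin2004}
Yomdin, Y. and G.~Comte (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.

\end{thebibliography}

\end{document}
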